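# On the sharp smoothness rates of nonlinear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the derivatives of the prediction error cost can grow with the simulation length $N$. For a state transition with Lipschitz constant $L_h$, Ribeiro et al. bounded the $\beta$-smoothness of this cost by $\mathcal O(L_h^{3N})$ if $L_h>1$ and by $\mathcal O(N^3)$ if $L_h=1$. We prove that the exact worst-case rates under their hypotheses are $L_h^{2N}/N$ and $N^2$. If the transition has a Lipschitz Hessian and keeps its Lipschitz constant slightly beyond the state domain, the critical rate falls to $N^{3/2}$, which is again exact. These are instances of one formula that covers every derivative order and holds uniformly across the stability boundary. It applies in any dimension and any norm and, for smooth models, in state-dependent contraction metrics. We derive consequences for multiple shooting, recurrent neural networks and the logistic map.

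## 1 Introduction

A prediction error method fits a dynamical model by running it along a data record and penalizing its output errors [1]. The resulting problem is usually solved by local search, whose admissible step sizes are governed by the Lipschitz constants of the cost and of its derivatives [2]. For recurrent models, these constants depend on how long the model is run.

Ribeiro, Tiels, Umenberger, Schön and Aguirre [3, Theorem 1] quantified this dependence. If the state transition has Lipschitz constant $L_h>1$, they bound the Lipschitz constants of the cost and of its gradient by $\mathcal O(L_h^{2N})$ and $\mathcal O(L_h^{3N})$. For $L_h=1$ their bounds are $\mathcal O(N)$ and $\mathcal O(N^3)$, and for $L_h<1$ both are $\mathcal O(1)$. The same rates are given for recurrent networks in [4], and the analysis is adapted to encoder-based identification in [5]. For models that contract the state by a factor $L<1$, Miller and Hardt [6] obtained the smoothness bound $\mathcal O((1-L)^{-3})$.

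Later studies relate gradient growth to Lyapunov exponents [7], [8], or analyze the loss of smoothness on linear models [9], [10]. For feedforward networks, higher derivatives are bounded by adding up layerwise chain rule terms [11], [12], [13], and depth requirements for 1-Lipschitz networks are studied in [14]. To our knowledge, the correct rates for the nonlinear class of [3] have not been identified.

This paper has two aims. The first is to find those rates, with matching lower bounds and for derivatives of every order. The upper bounds for this part need only a careful use of the chain rule. The second aim is to show that adding up chain rule terms gives the wrong exponent for smooth models near the stability boundary. For example, it bounds the second derivative of a composition of $N$ nonexpansive maps by $\mathcal O(N)$. We show that the bound is $\mathcal O(\sqrt N)$, in any norm, when the maps have bounded second and third derivatives.

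The proof adapts several classical ideas. In the scalar case, the gain reflects Glaeser's inequality for nonnegative functions [15]. In general we perturb the trajectory in a complex direction. As in complex-step differentiation [16], the imaginary part of the response has no term quadratic in the imaginary perturbation. The real part is then controlled on shrinking discs, as in proofs of the Cauchy–Kovalevskaya theorem [17].

## 2 Prediction error methods

### 2.1 State-space framework

Following [3], we consider the prediction model and cost
$$
x[k]=h(x[k-1],z[k];\theta),\qquad \hat y[k]=g(x[k],z[k];\theta),\qquad
V=\frac1N\sum_{k=1}^N\|y[k]-\hat y[k]\|^2. \tag{1}
$$
The regressor $z[k]$ contains the current input, past inputs and past measured outputs. This form includes nonlinear ARX, output error and ARMAX models. The optimization variable is $q=(x_0,\theta)$, where $x_0=x[0]$.

Write $w=(x,\theta)$, $h_k(w)=h(x,z[k];\theta)$ and $g_k(w)=g(x,z[k];\theta)$. The output norm is Euclidean. States and parameters may carry any norms, and $\|w\|^2=\|x\|^2+\|\theta\|^2$.

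Let $\Omega=\Omega_x\times\Omega_\theta$ be compact and convex, with nonempty interior. Let $\mathcal Q$ be the set of $q\in\Omega$ whose states stay in $\Omega_x$ up to time $N$. This set need not be convex. For $r\ge1$, we denote by $L_V^{(r)}$ the best Lipschitz constant of $D^{r-1}V$ on $\mathcal Q$. The two constants studied in [3] are $L_V=L_V^{(1)}$ and the $\beta$-smoothness $L_V'=L_V^{(2)}$.

### 2.2 Gain and regularity

Fix $r\ge1$ and $K\ge1$.

**Assumption A.** The maps $h_k,g_k$ are $C^{r-1}$ near $\Omega$, and their derivatives of orders $0,\dots,r-1$ are $K$-Lipschitz on $\Omega$. Moreover, $\|y[k]\|\le K$ and $\|g_k\|\le K$ on $\Omega$.

For $r=1,2$ this is the setting of [3, Theorem 1], where the boundedness conditions are implicit. We measure the *gain* $L\in(0,K]$ in one of three ways.

- **(J) Joint gain:** $\|h_k(w)-h_k(w')\|\le L\|w-w'\|$. Here $L$ is the constant $L_h$ of [3].
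- **(S) State gain:** $\|h_k(x,\theta)-h_k(x',\theta)\|\le L\|x-x'\|$.
- **(M) Metric gain:** for each $\theta$ there are norms $|\cdot|_{k,x}$ such that, whenever the base points lie in the state domain under consideration,
$$
K^{-1}\|\xi\|\le|\xi|_{k,x}\le K\|\xi\|,\qquad |\xi|_{k,x}\le|\xi|_{k,x'}+K\|x-x'\|\,\|\xi\|,
$$
$$
|D_xh_k(x,\theta)\xi|_{k,h_k(x,\theta)}\le L\,|\xi|_{k-1,x}.
$$

For differentiable models, each condition implies the next. Condition (M) allows the Riemannian and Finsler metrics of contraction analysis [18], [19]. We set $a=1/2$ under (J), and $a=1$ under (S) or (M).

Let $U$ be the open $1/K$-neighborhood of $\Omega_x$, and let $\bar r=\max(r,2)$.

**Assumption B** (with exponent $p\in(1,2]$). The maps $h_k,g_k$ are $C^{\bar r}$ near $U\times\Omega_\theta$. On $U\times\Omega_\theta$, their derivatives of orders $1,\dots,\bar r$ are bounded by $K$, the gain condition holds, and
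$$
\|D^2h_k(x,\theta)-D^2h_k(x',\theta)\|\le K\|x-x'\|^{p-1}.
$$

A bounded third derivative gives $p=2$, so smaller exponents matter only for $r\le2$. No margin is required around $\Omega_\theta$, which permits norm constraints on weight matrices.

## 3 Sharp smoothness of prediction error methods

Put $\lambda=\min(L,1/L)$ and define the *memory*
$$
\tau=\sum_{j=0}^{N-1}\lambda^j. \tag{2}
$$
It equals $N$ when $L=1$, and in general it is comparable to $\min\{N,1/(1-\lambda)\}$. All our rates are given by
$$
\Psi_r(N)=\tau^{\,ar+(r-1)/p}\times
\begin{cases}
\tau L^{rN}/N&\text{if }L>1,\\
1&\text{if }L\le1.
\end{cases} \tag{3}
$$

**Theorem 1.** *There is a constant $C$, depending only on $r$ and $K$, for which (a) and (b) hold for all $N\ge1$.*

*(a) Under Assumption A, with (J) or (S) on $\Omega$, we have $L_V^{(r)}\le C\Psi_r(N)$ with $p=1$.*

*(b) Under Assumptions A and B, with (J), (S) or (M), we have $L_V^{(r)}\le C\Psi_r(N)$ with the exponent $p$ of Assumption B.*

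*(c) Both bounds are attained. Let $\bar L\ge1$, and let either $p\in\{1,2\}$, or $1<p<2$ and $r\le2$. There are $K,c>0$, depending only on $r,p,\bar L$, with the following property. For each $L\in[1/\bar L,\bar L]$ and each of (J) and (S), some model with scalar state and parameter, together with one infinite data record, satisfies the corresponding hypotheses and has*
$$
L_V^{(r)}\ge c\,\Psi_r(N)\qquad\text{for all }N\ge1.
$$

**Proof.** See Appendices A.1–A.4. ∎

Since (S) is a special case of (M), the bound under (M) is also sharp. Table 1 compares the rates under (J) with the earlier ones.

**Table 1. Growth with $N$ for fixed $L_h$.** The last two columns are exact worst-case orders. For $L_h<1$, replace $N$ by $\min\{N,1/(1-L_h)\}$ in their entries for $L_h=1$.

| Regime | Constant | Bound in [3] | Theorem 1(a) | Theorem 1(b), $p=2$ |
|---|---|---|---|---|
| $L_h>1$ | $L_V$ | $L_h^{2N}$ | $L_h^{N}/N$ | $L_h^{N}/N$ |
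| | $L_V'$ | $L_h^{3N}$ | $L_h^{2N}/N$ | $L_h^{2N}/N$ |
| | $L_V^{(r)}$ | none | $L_h^{rN}/N$ | $L_h^{rN}/N$ |
| $L_h=1$ | $L_V$ | $N$ | $N^{1/2}$ | $N^{1/2}$ |
| | $L_V'$ | $N^3$ | $N^2$ | $N^{3/2}$ |
| | $L_V^{(r)}$ | none | $N^{3r/2-1}$ | $N^{r-1/2}$ |

Informally, part (b) holds because a smooth nonexpansive map cannot bend without also contracting. For a scalar map, $1-h'$ is nonnegative on $U$, so Glaeser's inequality gives $|h''|\le C\sqrt{1-h'}$ on $\Omega_x$. A step that creates curvature therefore damps the sensitivities as well. Both the margin and the extra regularity in Assumption B are needed: Appendix A.4 shows that the rate $N^2$ returns if either is removed.

For $L_h>1$, the smaller exponent has an elementary source. Confined trajectories have bounded predictions, whereas the proof in [3] lets them grow with $k$.

Theorem 1 concerns the worst model with a given gain. It also leads to the exact exponential rate of an individual model whose state is observed.

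**Corollary 2.** *Consider all records with inputs in a fixed set and outputs in the closed unit ball. Suppose that, for all of them, Assumption A holds with $\bar r$ in place of $r$, $h_k(\Omega)\subseteq\Omega_x$, and $\|D_xg_k\,\xi\|\ge\|\xi\|/K$ on $\Omega$. Let $\Gamma_m$ be the supremum of $\|\partial x[m]/\partial x_0\|$ over $\Omega$ and over the records, and let $\varrho=\lim_m\Gamma_m^{1/m}$. If $\varrho>1$, then*
$$
\lim_{N\to\infty}\Big(\sup_{\rm records}L_V^{(r)}\Big)^{1/N}=\varrho^{\,r}.
$$
*If $\varrho\le1$, this supremum grows subexponentially.*

**Proof.** See Appendix A.5. ∎

## 4 Multiple shooting

Multiple shooting divides the record into $M$ intervals of lengths $\Delta m_i$. Each interval has its own initial state $x_0^i$ and its own cost $V_i$ of the form (1). The objective is
$$
V^M=\sum_{i=1}^M\frac{\Delta m_i}{N}V_i(x_0^i,\theta),
$$
and equality constraints join consecutive intervals [3]. We use the norm $(\|\theta\|^2+\sum_i\|x_0^i\|^2)^{1/2}$ and require each interval's states to stay in $\Omega_x$.

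**Corollary 3.** *Under the hypotheses of Theorem 1(a) or (b),*
$$
L_{V^M}^{(r)}\le C\sum_{i=1}^M\frac{\Delta m_i}{N}\Psi_r(\Delta m_i).
$$
*For intervals of equal length, this order is attained in the cases of Theorem 1(c).*

**Proof.** As in [3, Appendix C], projection onto $(x_0^i,\theta)$ has norm one, so the bounds for the $V_i$ can be averaged. For sharpness, repeat the record of Appendix A.4 on every interval and set all $x_0^i=0$. Then $V^M=V_1$ as functions of $\theta$. ∎

Suppose the $\beta$-smoothness must stay below a large target $\beta$. For a smooth model with $L_h=1$, intervals of length of order $\beta^{2/3}$ are admissible, compared with $\beta^{1/3}$ from [3]. For $L_h>1$, the admissible length increases, to leading order, from $\log\beta/(3\log L_h)$ to $\log\beta/(2\log L_h)$.

## 5 Examples

### 5.1 Recurrent neural networks

Consider $x[k]=\tanh(W_1x[k-1]+W_2u[k]+b)$ on $\Omega_x=[-1,1]^{N_x}$, with a linear readout and bounded data. Let the weights range over a compact convex set on which $\|W_1\|\le L$, in the operator norm induced by $\ell^1$, $\ell^2$ or $\ell^\infty$. Assumption B holds with (S) and $p=2$, so
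$$
L_V'=\mathcal O(N^{5/2})\quad\text{if }L=1,\qquad
L_V'=\mathcal O\big((1-L)^{-5/2}\big)\quad\text{if }L<1.
$$
A single tanh neuron attains both rates (Appendix A.4), the second for $N\ge1/(1-L)$.

When $L=1$, the joint constant $L_h$ typically exceeds one, and [3] gives only an exponential bound. When $L<1$, the result improves the exponent $3$ of [6]. By Theorem 1(c), that exponent is optimal if only Lipschitz Jacobians are assumed.

### 5.2 Output error model for the logistic map

The first experiment in [3] uses $h=\theta x(1-x)$ and $g=x$. Take $\Omega_x=[0,1]$ and $\Omega_\theta=[\theta_-,L]\subseteq[0,4]$ with $L>1$. This model has state gain $L$, and it attains our bound for every bounded record.

**Proposition 4.** *For each $r\ge1$ and $Y>0$, there are $c,C,N_0>0$ such that every record with $|y[k]|\le Y$ and $N\ge N_0$ satisfies*
$$
c\,L^{rN}/N\le L_V^{(r)}\le C\,L^{rN}/N.
$$

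**Proof.** See Appendix A.6. ∎

## 6 Conclusion

Formula (3) gives the worst-case smoothness of the prediction error cost up to constant factors, for every derivative order and simulation length. For a fixed gain different from one, extra regularity of the model does not change the growth with $N$. Near the stability boundary it does: Assumption B with $p=2$ saves a factor $\sqrt\tau$ for each derivative beyond the first, and analytic models can do no better in the worst case. Particular models and records may still have smoother costs than these rates indicate.

## Appendix A. Proofs

### A.1 Preliminary results

In A.1–A.3, the constants $C,c>0$ and those implied by $\mathcal O$ depend only on $r$ and $K$. Put $\Lambda=\max(L,1)$ and $\sigma_k=\tau^a\Lambda^k$. Since $\tau(1-\lambda)\le1$,
$$
\lambda\ge1-1/\tau,\qquad L\le1+K/\tau. \tag{4}
$$
Since $L\Lambda^{-2}=\lambda$,
$$
L^{k-l}\sigma_l^j\le\lambda^{k-l}\sigma_k^j\qquad(l\le k,\ j\ge2). \tag{5}
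$$

Let $\Phi(s,t)=L\sqrt{s^2+t^2}$ under (J), and $\Phi(s,t)=Ls+K^2t$ otherwise. This function is homogeneous and increasing for $s,t\ge0$. The recursion $S_0=1$, $S_k=\Phi(S_{k-1},1)$ gives, respectively,
$$
S_k^2=L^{2k}+\sum_{l=1}^kL^{2l}\qquad\text{or}\qquad S_k=L^k+K^2\sum_{l=0}^{k-1}L^l .
$$
From these formulas and (4),
$$
S_k\le C\sigma_k\quad(k\le N),\qquad \Phi(1,\tau^{-a})\le1+2K^2/\tau. \tag{6}
$$

Write $E_k(q)=\|y[k]-\hat y[k]\|^2$. To prove (a) and (b), it suffices to show that on $\mathcal Q$
$$
\operatorname{Lip}(D^{r-1}E_k)\le C\sigma_k^r\,\tau^{(r-1)/p}. \tag{7}
$$
Indeed, $\sum_{k=1}^N\Lambda^{rk}$ equals $N$ if $L\le1$ and is at most $\tau L^{rN}$ if $L>1$.

We use two classical inequalities, of Landau–Kolmogorov and Borel–Carathéodory type.

**Lemma 5.** *Let $j\ge1$, and let $\phi\in C^1[0,T]$ have a Lipschitz derivative of order $j-1$. Then*
$$
\sup|\phi'|\le C_j\big(T^{-1}\sup|\phi|+T^{j-1}\operatorname{Lip}\phi^{(j-1)}\big).
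$$

**Proof.** Rescale to $T=1$. The Taylor polynomial $P$ of degree $j-1$ at $0$ satisfies $|\phi-P|,|\phi'-P'|\le\operatorname{Lip}\phi^{(j-1)}$. Equivalence of norms on polynomials of this degree gives $\sup|P'|\le C_j\sup|P|$. ∎

**Lemma 6.** *Let $\gamma(t)=\sum_{j\ge1}c_jt^j$ be a polynomial with coefficients in a real normed space. If $\|\operatorname{Im}\gamma(t)\|\le E$ for complex $|t|\le R$, then*
$$
\|c_j\|\le2ER^{-j},\qquad \|\operatorname{Re}\gamma(t)\|\le2E\log\frac R{R-|t|}\quad(|t|<R).
$$

**Proof.** Applying real linear functionals of norm one reduces the claim to scalar $\gamma$. For $s=R-|t|$ and $j\ge1$,
$$
\frac{\gamma^{(j)}(t)\,s^j}{j!}=\frac{\mathrm i}{\pi}\int_0^{2\pi}\operatorname{Im}\gamma(t+se^{\mathrm i\omega})\,e^{-\mathrm ij\omega}\,d\omega .
$$
Taking $t=0$ gives the first bound. Taking $j=1$ gives $|\gamma'(t)|\le2E/(R-|t|)$, and integration along a radius gives the second. ∎

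### A.2 Proof of Theorem 1(a)

For a map $F$ defined near $\mathcal Q$ and $1\le j<r$, let $[F]_j$ be the larger of $\sup\|D^jF\|$ and $\operatorname{Lip}(D^{j-1}F)$, both taken on $\mathcal Q$. Let $[F]_r=\operatorname{Lip}(D^{r-1}F)$. Write $X_k(q)=x[k]$ and $W_k(q)=(x[k],\theta)$. Then $[W_k]_1\le[X_k]_1+1$, and $[W_k]_j=[X_k]_j$ for $j\ge2$. We claim that
$$
[W_k]_j\le C\sigma_k^j\tau^{j-1}\qquad(1\le j\le r,\ k\le N). \tag{8}
$$

Iterating the gain condition, for differences of trajectories and for their derivatives, gives $[X_k]_1\le S_k$. By (6), this proves (8) for $j=1$.

For $j\ge2$, let $\Sigma_j(W)$ be the sum of the products $[W]_{j_1}\cdots[W]_{j_i}$ over positive integers with $j_1+\dots+j_i=j$ and $i\ge2$. We show that
$$
[X_k]_j\le L[X_{k-1}]_j+C\,\Sigma_j(W_{k-1}). \tag{9}
$$
Put $W=W_{k-1}$. By the chain rule, $D^mX_k$ is the sum of $Dh_k(W)D^mW$ and terms
$$
D^ih_k(W)[D^{m_1}W,\dots,D^{m_i}W],\qquad i\ge2,\quad m_1+\dots+m_i=m.
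$$
For the supremum in (9), take $m=j$. The parameter component of $D^jW$ vanishes and $\|D_xh_k\|\le L$, so the first term is at most $L[X_{k-1}]_j$. The other terms are bounded by $C\Sigma_j(W)$.

For the Lipschitz constant, take $m=j-1$ and compare two points of $\mathcal Q$, changing one factor at a time. The difference of $D^{j-1}W$ has zero parameter component, so changing this factor in the first term costs at most $L[X_{k-1}]_j$. Changing any $D^ih_k(W)$ contributes a factor $K[W]_1$. Thus every other change yields a product occurring in $\Sigma_j(W)$. This proves (9).

By induction on $j$, $\Sigma_j(W_{k-1})\le C\sigma_k^j\tau^{j-2}$. Since $[X_0]_j=0$, (9) and (5) give
$$
[X_k]_j\le C\tau^{j-2}\sum_{l=1}^kL^{k-l}\sigma_l^j\le C\sigma_k^j\tau^{j-1},
$$
which is (8).

Finally, $E_k=f_k\circ W_k$ with $f_k=\|y[k]-g_k\|^2$. By Assumption A, the derivatives of $f_k$ of orders below $r$ are $C$-Lipschitz on $\Omega$. The same expansion gives $[E_k]_r\le C([W_k]_r+\Sigma_r(W_k))$, where $\Sigma_1=0$. With (8), this proves (7) for $p=1$. ∎

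### A.3 Proof of Theorem 1(b)

Under (J) or (S), set $|\cdot|_{k,x}=\|\cdot\|$. In all three cases, for $\eta=(\eta_x,\eta_\theta)$,
$$
|Dh_k(x,\theta)\eta|_{k,h_k(x,\theta)}\le\Phi\big(|\eta_x|_{k-1,x},\|\eta_\theta\|\big) \tag{10}
$$
whenever $\theta\in\Omega_\theta$ and $x,h_k(x,\theta)\in U$. Call a state *admissible* if it lies within distance $1/(2K)$ of $\Omega_x$.

We first estimate one step, then a block of about $\tau$ steps, and then the whole simulation. Only Taylor polynomials are evaluated at complex arguments, so the model need not be analytic.

**Lemma 7.** *Let $\theta\in\Omega_\theta$, and let $x$ and $x^+=h_k(x,\theta)$ be admissible. Extend*
$$
P(\zeta)=\sum_{j=1}^{\bar r}\frac1{j!}D^jh_k(x,\theta)[\zeta,\dots,\zeta]
$$
*to complex vectors by multilinearity. For real $\xi,\eta$, write $P(\xi+\mathrm i\eta)=\xi^++\mathrm i\eta^+$ and $s=\|\xi\|+\|\eta\|$. There is $s_*=s_*(r,K)>0$ such that, if $s\le s_*$, then $x+\xi_x$ and $x^++\xi^+$ lie in $U$ and*
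$$
|\eta^+|_{k,x^++\xi^+}\le\Phi\big(|\eta_x|_{k-1,x+\xi_x},\|\eta_\theta\|\big)+C\big(s^p+\|\xi_\theta\|\big)\|\eta\|.
$$

**Proof.** Take $s_*\le1$, and put $\tilde x=x+\xi_x$ and $\kappa=s^p+\|\xi_\theta\|$. The points $\tilde x$, $h_k(\tilde x,\theta)$ and $x^++\xi^+$ are within $Cs$ of admissible states. They therefore lie in $U$ when $s_*$ is small.

Every term of $\operatorname{Im}P$ contains a factor $\eta$. Hence, with derivatives evaluated at $(x,\theta)$,
$$
\eta^+=Dh_k\,\eta+D^2h_k[\xi,\eta]+\mathcal O(s^2\|\eta\|),\qquad \xi^+=Dh_k\,\xi+\mathcal O(s^2).
$$
By Assumption B and Taylor's theorem,
$$
Dh_k(\tilde x,\theta)\eta=Dh_k\,\eta+D^2h_k[(\xi_x,0),\eta]+\mathcal O(s^p\|\eta\|),
$$
$$
h_k(\tilde x,\theta)=x^++D_xh_k\,\xi_x+\mathcal O(s^2).
$$
Comparing these expansions gives
$$
\eta^+=Dh_k(\tilde x,\theta)\eta+\mathcal O(\kappa\|\eta\|),\qquad x^++\xi^+=h_k(\tilde x,\theta)+\mathcal O(\kappa).
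$$
Now apply (10) at $\tilde x$. Moving the base point of the norm from $h_k(\tilde x,\theta)$ to $x^++\xi^+$ costs a further $\mathcal O(\kappa\|\eta\|)$. ∎

The quadratic term has thus been absorbed into the Jacobian at a nearby real point, where the gain condition still holds.

Let $n=\lceil\tau\rceil\le2\tau$, and put $\|v\|_\tau=\|v_x\|+\tau^a\|v_\theta\|$.

**Lemma 8.** *Let $F$ map $(x,\theta)$ to the state reached after $l\le n$ consecutive steps. At any point with $\theta\in\Omega_\theta$ whose $l+1$ states are admissible,*
$$
\|D^jF[v_1,\dots,v_j]\|\le C\tau^{(j-1)/p}\,\|v_1\|_\tau\cdots\|v_j\|_\tau\qquad(1\le j\le\bar r).
$$

**Proof.** Number the states $x[0],\dots,x[l]$, and let $P_1,\dots,P_l$ be the polynomials of Lemma 7 along them. Fix a real vector $v$ with $\|v\|_\tau\le1$. Let $\varepsilon=c_0\tau^{-1/p}$, where $c_0\le1$ will be chosen small in terms of $r$ and $K$. Define polynomials with real coefficients by
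$$
\gamma_0(t)=\varepsilon tv_x,\qquad \gamma_k(t)=P_k\big(\gamma_{k-1}(t),\varepsilon tv_\theta\big).
$$
They vanish at $t=0$. For $j\le\bar r$, the coefficient of $t^j$ in $\gamma_l$ is $\varepsilon^jD^jF[v,\dots,v]/j!$.

Put $R_m=1-m/(2n)$ and $B=K^2\exp(4K^2+1)$. We prove by strong induction on $m\le l$ that
$$
\|\operatorname{Im}\gamma_m(t)\|\le B\varepsilon\qquad\text{for }|t|\le R_m. \tag{11}
$$
The case $m=0$ is immediate. Fix $m\ge1$ and $|t|\le R_m$. For $k<m$, the induction hypothesis and Lemma 6 give
$$
\|\operatorname{Re}\gamma_k(t)\|\le2B\varepsilon\ell_k,\qquad \ell_k=\log\frac{2n}{m-k}\ge\log2.
$$
Write $(\gamma_k(t),\varepsilon tv_\theta)=\xi+\mathrm i\eta$. Then
$$
s=\|\xi\|+\|\eta\|\le C\varepsilon\ell_k\le Cc_0\tau^{-1/2}\log(4\tau)\le Cc_0,
$$
with constants independent of $c_0$. So Lemma 7 applies at every $k<m$ if $c_0$ is small. Since $a+1/p\ge1$, we also have
$$
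s^p+\|\xi_\theta\|\le Cc_0(1+\ell_k^2)/\tau.
$$

For $k\le m$, let
$$
\mu_k=\max\big\{\varepsilon,\ |\operatorname{Im}\gamma_k(t)|_{k,\,x[k]+\operatorname{Re}\gamma_k(t)}\big\}.
$$
At step $k$ we have $\|\eta_\theta\|\le\tau^{-a}\mu_k$ and $\|\eta\|\le2K\mu_k$. Lemma 7 and (6) therefore give
$$
\mu_{k+1}\le\mu_k\Big(1+\frac{2K^2+Cc_0(1+\ell_k^2)}{\tau}\Big).
$$
The logarithmic losses have a bounded average:
$$
\sum_{k<m}\ell_k^2\le\sum_{i=1}^n\log^2\frac{2n}{i}\le n\int_0^1\log^2\frac2u\,du\le C\tau.
$$
As $\mu_0\le K\varepsilon$, it follows that
$$
\|\operatorname{Im}\gamma_m(t)\|\le K\mu_m\le K^2\varepsilon\exp(4K^2+Cc_0).
$$
Choosing $c_0$ with $Cc_0\le1$ proves (11).

Apply the coefficient bound of Lemma 6 to $\gamma_l$ with $R=1/2$. It yields
$$
\|D^jF[v,\dots,v]\|\le C\varepsilon^{1-j}\le C\tau^{(j-1)/p}.
$$
Polarization, which costs at most a factor $j^j/j!$ in any norm, finishes the proof. ∎

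**Joining the blocks.** Let $\mathcal Q_k$ be the set of $q$ with $\theta\in\Omega_\theta$ whose states $x[0],\dots,x[k]$ are admissible. We claim that on $\mathcal Q_k$
$$
\|D^jx[k]\|\le C\sigma_k^j\tau^{(j-1)/p}\qquad(1\le j\le r,\ k\le N). \tag{12}
$$
For $j=1$, (10) gives $\|Dx[k]\|\le K^2S_k$, and (6) applies.

Let $j\ge2$, and assume (12) for lower orders. Write $x[k]=F(x[k'],\theta)$ with $k'=\max(k-n,0)$. The chain rule gives
$$
D^jx[k]=D_xF\,D^jx[k']+b_k,
$$
where $b_k$ collects the terms containing $D^iF$ with $i\ge2$. For $m<j$, the $m$-th derivative of $(x[k'],\theta)$, with values measured in $\|\cdot\|_\tau$, is at most $C\sigma_k^m\tau^{(m-1)/p}$. For $m=1$ this uses $\tau^a\le\sigma_k$. By Lemma 8, each term of $b_k$ is therefore at most
$$
C\tau^{(i-1)/p}\,\sigma_k^j\,\tau^{(j-i)/p}=C\sigma_k^j\tau^{(j-1)/p}.
$$

The state Jacobian over $ln$ steps has norm at most $K^2L^{ln}$, and $D^jx[0]=0$. Unrolling the recursion and using (5),
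$$
\|D^jx[k]\|\le C\sigma_k^j\tau^{(j-1)/p}\sum_{l\ge0:\ ln<k}\lambda^{ln}.
$$
For $l\ge1$, $\lambda^{ln}$ is at most the average of $\lambda^i$ over $(l-1)n<i\le ln$. The sum is thus at most $1+\tau/n\le2$, which proves (12).

**Passing to the cost.** On $\mathcal Q_k$ we have $E_k\le C$. By (12) and the chain rule, we also have $\|D^jE_k\|\le C\sigma_k^j\tau^{(j-1)/p}$ there for $1\le j\le r$. Take $q,q'\in\mathcal Q$.

Suppose first that $\|q-q'\|\le c/\sigma_k$ with $c$ small. As long as the segment from $q$ to $q'$ remains in $\mathcal Q_k$, (12) with $j=1$ keeps its states up to time $k$ within $1/(4K)$ of those of $q$. By continuity, the whole segment lies in $\mathcal Q_k$. Integrating $D^rE_k$ along it gives (7) for this pair.

Otherwise $\|q-q'\|>c/\sigma_k$, and
$$
\|D^{r-1}E_k(q)-D^{r-1}E_k(q')\|\le C\sigma_k^{r-1}\tau^{(r-1)/p}\le C\sigma_k^{r}\tau^{(r-1)/p}\|q-q'\|.
$$
This proves (7), and hence part (b). ∎

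### A.4 Proof of Theorem 1(c)

Constants now depend only on $r,p,\bar L$.

**The model.** Let
$$
\psi(s)=\frac{s}{1+s}\ \ (p=1),\qquad \psi(s)=\frac{s}{(1+|s|^p)^{1/p}}\ \ (1<p<2),\qquad \psi(s)=\tanh s\ \ (p=2).
$$
On $[0,\infty)$, each is concave with values in $[0,1]$, and
$$
\psi(0)=0,\qquad\psi'(0)=1,\qquad 0<\psi'(s)\le(1+s^p)^{-1}. \tag{13}
$$
Consider
$$
x[k]=L\,\psi\big(u_1[k]x[k-1]+u_2[k]\theta\big),\qquad \hat y[k]=x[k],\qquad y[k]=\bar L,
$$
on $\Omega=[0,\bar L]\times[0,T_0]$, where $T_0\ge1$ is chosen below. Define $d_k\ge0$ by $d_k^{1/a}=\sum_{j=1}^kL^{j/a}$, so that $d_0=0$. The inputs are
$$
u[k]=(1,1)\ \text{ under (S)},\qquad u[k]=\frac{(d_{k-1},1)}{\sqrt{d_{k-1}^2+1}}\ \text{ under (J)}.
$$
They do not depend on $N$. The set $\Omega_x$ is invariant, and Assumption A and the gain condition hold. For $p>1$ we have $|\psi'|\le1$ on $\mathbb R$, and $\psi''$ is Hölder with exponent $p-1$. Hence Assumption B holds too, for the stated values of $r$.

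Fix $x_0=0$, and let a dot denote $\partial/\partial\theta$. By induction, $x[k]$ is increasing and concave in $\theta$. At $\theta=0$ it vanishes and has derivative $d_k$, because $d_k=L(u_1[k]d_{k-1}+u_2[k])$.

By (4) and Bernoulli's inequality, $\lambda^j\ge3/4$ for integers $0\le j\le\tau/4$. Consequently,
$$
d_k\le\sigma_k\quad(k\le N),\qquad d_k\ge c\,\sigma_k\quad(\tau/4\le k\le N). \tag{14}
$$

**The sensitivity drops over a short parameter interval.** Let $\rho=\sigma_N^{-1}\tau^{-1/p}\le1$, so that $\Psi_r=\Psi_1\rho^{1-r}$. At $\theta=\rho$, write $\dot x[k]=(1-\delta_k)d_k$, with $0\le\delta_k\le1$ and $\delta_0=0$. Let $s_k$ be the argument of $\psi$ at step $k$. Differentiating the recursion gives
$$
\frac{1-\delta_k}{\psi'(s_k)}=1-\pi_k\delta_{k-1},\qquad
\pi_k=\frac{Lu_1[k]d_{k-1}}{d_k}=\Big(\frac{Ld_{k-1}}{d_k}\Big)^{1/a}.
$$
Concavity gives $s_k\ge x[k]/L\ge\rho(1-\delta_k)d_k/L$. Put $\epsilon_k=(\rho d_k/L)^p$, which is at most $\bar L^2/\tau$ by (14). Using (13) and $(1-\delta_k)^{1+p}\ge1-3\delta_k$, we obtain
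$$
(1+3\epsilon_k)\,\delta_k\ge\pi_k\delta_{k-1}+\epsilon_k. \tag{15}
$$

For $\tau/2\le k\le N$, let $J_k$ be the set of integers in $[k-\tau/4,k]$. It has between $\tau/4$ and $2\tau$ elements. For $j\in J_k$, (14) and $\lambda^{k-j}\ge3/4$ give
$$
d_j\ge c\,\sigma_k,\qquad
\prod_{i=j+1}^k\pi_i=\Big(\frac{L^{k-j}d_j}{d_k}\Big)^{1/a}\ge c,\qquad
\prod_{i=j}^k(1+3\epsilon_i)\le C.
$$
Unrolling (15) over $J_k$ therefore yields
$$
\delta_k\ge c\sum_{j\in J_k}\epsilon_j\ge c\,\tau(\rho\sigma_k)^p=c\,\Lambda^{-p(N-k)}. \tag{16}
$$

**The cost.** We have $\dot V=-\frac2N\sum_k(\bar L-x[k])\,\dot x[k]$. By (14), $-2\bar L\Psi_1\le\dot V\le0$ for all $\theta\ge0$. Moreover,
$$
\dot V(\rho)-\dot V(0)\ge\frac{2\bar L}{N}\sum_{k=1}^Nd_k\delta_k\ge c\,\Psi_1. \tag{17}
$$
The last step uses (14) and (16). If $L\le1$, we keep the at least $N/2$ indices $k\ge\tau/2$. If $L>1$, we keep the indices in $J_N$.

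Inequality (17) gives $L_V^{(1)}\ge|\dot V(0)|\ge c\Psi_1$ and $L_V^{(2)}\ge c\Psi_1/\rho=c\Psi_2$. For $r\ge3$, apply Lemma 5 to $\dot V$ on $[0,T_0\rho]$ with $j=r-1$:
$$
\frac{c\,\Psi_1}{\rho}\le C\Big(\frac{\Psi_1}{T_0\rho}+(T_0\rho)^{r-2}L_V^{(r)}\Big).
$$
Here $c$ and $C$ do not depend on $T_0$. Taking $T_0=\max(1,2C/c)$ gives $L_V^{(r)}\ge c'\Psi_1\rho^{1-r}=c'\Psi_r$. ∎

The example with $p=1$ also shows that neither part of Assumption B can be dropped. The function $s/(1+s)$ is analytic, but its slope exceeds one immediately to the left of $0$. The function $s/(1+|s|)$ gives the same cost on $\Omega$ and satisfies the gain condition everywhere, but its derivative is only Lipschitz.

### A.5 Proof of Corollary 2

The family of records is shift invariant and $\Omega_x$ is invariant, so $\Gamma_{m+l}\le\Gamma_m\Gamma_l$. By Fekete's lemma, $\varrho$ exists and $\Gamma_N\ge\varrho^N$.

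Fix $m$. The $m$-step maps have the regularity of Assumption A, with a constant depending on $m$. They satisfy (S) with $L=\max(1,\Gamma_m)$. Apply (8) to them, and absorb the remaining fewer than $m$ steps into $f_k$. This gives $L_V^{(r)}\le C_mN^{2r}L^{rN/m}$ for all records. Taking $N$-th roots, letting $N\to\infty$ and then $m\to\infty$, bounds the upper limit by $\max(1,\varrho)^r$.

Now let $\varrho>1$. Choose a record, a point $(x_0,\theta)$ and a unit vector $e$ such that $f(x)=\langle e,\hat y[N](x,\theta)\rangle$ satisfies $\|Df(x_0)\|\ge\Gamma_N/(2K)$. Since $\Omega_x$ contains a ball, one of two antipodal points $x_1$ of that ball satisfies $|Df(x_0)(x_1-x_0)|\ge c\Gamma_N$.

The function $\phi(t)=f(x_0+t(x_1-x_0))$ is bounded by $K$ on $[0,1]$. For large $N$, apply Lemma 5 with $j=r$ and $T=C'/\Gamma_N\le1$, where $C'$ is a large constant. This gives $\operatorname{Lip}\phi^{(r-1)}\ge c\Gamma_N^r$.

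The sample $y[N]$ enters none of $z[1],\dots,z[N]$. Setting $y[N]=e$ and $y[N]=-e$ therefore produces two costs whose difference, at this $\theta$, is $-4f/N$. One of them has $L_V^{(r)}\ge c\Gamma_N^r/N\ge c\varrho^{rN}/N$. ∎

### A.6 Proof of Proposition 4

The upper bound is Theorem 1(a). For the lower bound, fix $\theta=L$. By Poincaré's linearization theorem at a repelling fixed point [20, §8], there is an entire function $\varphi(t)=\sum_{m\ge1}\varphi_mt^m$ with $\varphi_1=1$ and
$$
\varphi(Lt)=L\varphi(t)\big(1-\varphi(t)\big). \tag{18}
$$
Comparing degrees shows that $\varphi$ is not a polynomial.

Suppose the lower bound fails. Then $NL^{-rN}L_V^{(r)}\to0$ along some sequence of records with $N\to\infty$. Passing to a subsequence, we may assume that $y[N-j]\to y_j\in[-Y,Y]$ for every $j\ge0$. Consider the polynomials
$$
G_N(t)=N\big(V(tL^{-N},L)-V(0,L)\big).
$$
For bounded complex $t$ and large $N$, (18) shows that the trajectory starting from $tL^{-N}$ satisfies
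$$
x[N-j]=\varphi(L^{-j}t_N),\qquad t_N=L^N\varphi^{-1}(tL^{-N})\to t,
$$
where $\varphi^{-1}$ is the local inverse at $0$. In particular, $|x[N-j]|\le CL^{-j}$ locally uniformly in $t$. Hence $G_N$ converges locally uniformly on $\mathbb C$ to
$$
G(t)=\sum_{j\ge0}\big(\varphi(L^{-j}t)^2-2y_j\varphi(L^{-j}t)\big).
$$
On $[0,1]$ we have $|G_N^{(r)}|\le NL^{-rN}L_V^{(r)}\to0$. So the entire function $G$ is a polynomial.

On the other hand, (18) gives $\varphi(t)^2=\varphi(t)-\varphi(Lt)/L$. The coefficient of $t^m$ in $G$ is therefore
$$
\varphi_m\sum_{j\ge0}L^{-jm}\big(1-L^{m-1}-2y_j\big).
$$
Once $L^{m-1}>1+2Y$, every term of the sum is negative. Since $\varphi_m\ne0$ for infinitely many $m$, $G$ is not a polynomial, a contradiction. ∎
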